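# A Short Proof of Bootstrap Validity for the Private Hotelling Test

Claude

*Autonomous unpublished manuscript*

## Abstract

A test that protects the privacy of study participants has to account for the noise it injects. For the comparison of two multivariate means, Dunsche, Kutta and Dette (2021) combined a differentially private version of Hotelling's $t^2$-statistic with a parametric bootstrap, and showed that the resulting test is consistent and has asymptotic level $\alpha$. Their proof relies on a high-probability error bound for a private covariance estimator and on the convergence of empirical quantiles. We give a short, self-contained proof that needs neither. The covariance estimator is controlled by Jensen's inequality, and the level is obtained by counting ranks. The argument also identifies the limiting type-1-error for each fixed number of bootstrap replications.

## 1 Introduction

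Statistical conclusions are often drawn from records that their owners wish to keep confidential. *Differential privacy* (DP) limits what a published analysis reveals about any single record, at the price of additional randomness. In a hypothesis test this randomness can cause many false rejections, unless the critical value is adapted to it.

Dunsche, Kutta and Dette (2021), henceforth DKD, solve this problem for Hotelling's $t^2$-test by a parametric bootstrap. Their main result (Theorem 3.5 in their paper) states that the bootstrap test is asymptotically valid. The only step that goes beyond routine asymptotics concerns the private covariance estimator. It is assembled from randomly drawn approximate eigenvectors, and it must be shown to be consistent even when eigenvalues coincide.

**Related works:** The covariance estimator is due to Amin et al. (2019) and builds on the exponential mechanism of McSherry and Talwar (2007). DKD deduce its consistency from Theorem 2 of Amin et al., a high-probability bound that rests on a tail estimate for each eigenvector draw. They choose a failure probability depending on the sample size, show that the resulting random bound vanishes, and integrate over the data. For the level of the test they then invoke the convergence of empirical quantiles. General results on the private parametric bootstrap are given by Ferrando et al. (2022) and Wang et al. (2025). These take the convergence of the private estimates as a hypothesis, so they do not dispose of the covariance step.

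Calibrating a test by the rank of its statistic among simulated copies goes back to Dwass (1957) and Barnard (1963). For resampling with a fixed number of replications, see Hall (1986), Dufour (2006) and Paul and Kuchibhotla (2026). Bücher and Kojadinovic (2019) study bootstrap validity through the joint limit of a statistic and its copies.

**Our contributions:** We reprove the theorem of DKD under their assumptions, with two simplifications.

- The covariance estimator is analyzed in expectation. One application of Jensen's inequality bounds the loss of an eigenvector draw by a deterministic number, which vanishes because $L^p$-norms converge to the supremum norm. This replaces the theorem of Amin et al. and the conversion of their bound into a consistency statement. No tail estimate, volume bound, union bound or eigenvalue gap enters.
- The level is read off from the rank of the statistic among its bootstrap copies. No quantile has to converge, and the limit is explicit for each number of replications.

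Two ingredients are kept from the earlier proofs. The joint limit of the statistic and its copies appears in DKD. The reduction of the Frobenius error to Rayleigh quotients, and their comparison with the eigenvalues, come from Amin et al. Both are proved here in full. The Jensen step is the classical comparison of the mean energy and the free energy of a Gibbs measure, combined with Laplace's method (see Hwang (1980) for the latter). We claim no novelty for this device or for the rank argument as such. All proofs are given in Appendix A.

## 2 Mathematical background

This Section fixes the testing problem and describes the covariance mechanism. We write $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms.

### 2.1 Tests for two samples

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$, with $n_1,n_2\ge2$, be samples in $\mathbb R^d$ with expectations $\mu_X$ and $\mu_Y$. We test
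$$
H_0:\mu_X=\mu_Y\qquad\text{against}\qquad H_1:\mu_X\neq\mu_Y .
$$
Put $n:=n_1+n_2$ and $N:=n_1n_2/n$. The sample means are $\bar X,\bar Y$, and
$$
\hat\Sigma_X:=\frac1{n_1-1}\sum_{i=1}^{n_1}(X_i-\bar X)(X_i-\bar X)^T,
$$
with $\hat\Sigma_Y$ defined likewise. DKD print this formula with $\mu_X$ in place of $\bar X$. Everything below holds for either centering.

### 2.2 Differential privacy and the ED mechanism

A randomized algorithm is *$\varepsilon$-differentially private* if replacing one record changes the probability of any output event by a factor of at most $e^\varepsilon$ (see Dwork and Roth (2014)). Privacy dictates the size of the noise in what follows. It is a separate property from the validity of the test and is not used in our proofs.

**Definition 2.1 (ED mechanism).** Let $S$ be a symmetric, positive semi-definite $d\times d$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$, and let $\tau,s>0$.

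1. For $i=1,\dots,d$, let $\sigma_i$ be the uniform distribution on the unit sphere of $V_i:=\{v_1,\dots,v_{i-1}\}^\perp$. Draw $v_i$ with $\sigma_i$-density proportional to $\exp(\tau\,u^TSu)$.
2. Independently, draw i.i.d. $L_1,\dots,L_d\sim Lap(0,s)$.
3. Return $ED(S):=\sum_{i=1}^d|\lambda_i+L_i|\,v_iv_i^T$.

For a sample of size $\nu$ from $[-m,m]^d$, the calibration of DKD amounts to
$$
\tau=\frac{\varepsilon\nu}{16\,d(d+1)m^2},\qquad s=\frac{8\,d(d+1)m^2}{\varepsilon\nu}. \tag{2.1}
$$
We only use that $\tau\to\infty$ and $s\to0$ as $\nu\to\infty$. Appendix B matches this description with their pseudo-code.

## 3 Privatized mean comparison

We now recall the statistic and the two decision rules of DKD and state the results. The quantities $d$, $m$, $\varepsilon>0$ and $\alpha\in(0,1)$ are fixed, and all random draws use fresh randomness.

### 3.1 The private $t^2$-statistic

The following conditions are those of DKD and are in force throughout.

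**Assumption 3.1.**

1. The two samples are independent, and each is i.i.d. with values in $[-m,m]^d$.
2. Both populations have the same invertible covariance matrix $\Sigma$.
3. As $n\to\infty$, we have $n_j/n\to\xi_j\in(0,1)$ for $j=1,2$.

**Remark 3.2.** Our proof also allows $\xi_j\in\{0,1\}$, provided both sample sizes diverge. By passing to subsequences, (3) can therefore be weakened to $\min(n_1,n_2)\to\infty$.

Let $a_j:=8md/(n_j\varepsilon)$. Let $Z$ and $Z'$ be vectors with independent $Lap(0,a_1)$ and $Lap(0,a_2)$ coordinates, respectively. The private summaries are
$$
\bar X^{DP}:=\bar X+Z,\quad \bar Y^{DP}:=\bar Y+Z',\quad \hat\Sigma_X^{DP}:=ED(\hat\Sigma_X),\quad \hat\Sigma_Y^{DP}:=ED(\hat\Sigma_Y),
$$
where ED is calibrated by (2.1) with $\nu=n_1$ and $\nu=n_2$. The pooled matrix
$$
\hat\Sigma^{DP}:=\frac{(n_1-1)\hat\Sigma_X^{DP}+(n_2-1)\hat\Sigma_Y^{DP}}{n-2}+2(a_1^2+a_2^2)I_d
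$$
is positive definite, and the test statistic is
$$
t^{DP}:=N\,(\bar X^{DP}-\bar Y^{DP})^T[\hat\Sigma^{DP}]^{-1}(\bar X^{DP}-\bar Y^{DP}).
$$
The first rule compares $t^{DP}$ with the $(1-\alpha)$-quantile $q_{1-\alpha}$ of the $\chi^2_d$-distribution.

**Theorem 3.3** (DKD, Theorem 3.4). *As $n\to\infty$,*
$$
\mathbb P_{H_0}(t^{DP}>q_{1-\alpha})\to\alpha\qquad\text{and}\qquad\mathbb P_{H_1}(t^{DP}>q_{1-\alpha})\to1 .
$$

### 3.2 Bootstrap

The second rule simulates its threshold. Fix $B$ large enough that $k:=\lfloor(1-\alpha)B\rfloor\ge1$. Given the data and the private summaries, draw independently for $b=1,\dots,B$
$$
\bar X_b^*\sim\mathcal N(0,\hat\Sigma_X^{DP}/n_1),\qquad \bar Y_b^*\sim\mathcal N(0,\hat\Sigma_Y^{DP}/n_2),
$$
together with fresh copies $Z_b,Z_b'$ of $Z,Z'$. Set
$$
D_b:=\sqrt N\,(\bar X_b^*+Z_b-\bar Y_b^*-Z_b'),\qquad T_b:=D_b^T[\hat\Sigma^{DP}]^{-1}D_b, \tag{3.1}
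$$
and let $q^*_{1-\alpha}$ be the $k$-th smallest of $T_1,\dots,T_B$. The main theorem of DKD, supplemented by the value of the inner limit, reads as follows.

**Theorem 3.4** (DKD, Theorem 3.5). *For every such $B$,*
$$
\lim_{n\to\infty}\mathbb P_{H_0}(t^{DP}>q^*_{1-\alpha})=1-\frac{\lfloor(1-\alpha)B\rfloor}{B+1}, \tag{3.2}
$$
$$
\lim_{n\to\infty}\mathbb P_{H_1}(t^{DP}>q^*_{1-\alpha})=1. \tag{3.3}
$$
*In particular, the bootstrap test is consistent and*
$$
\lim_{B\to\infty}\lim_{n\to\infty}\mathbb P_{H_0}(t^{DP}>q^*_{1-\alpha})=\alpha .
$$

**Example 3.1 (Effect of a finite $B$).** The simulations of DKD use $\alpha=0.05$ and $B=200$, for which (3.2) equals $11/201\approx0.055$. The 48 bootstrap rejection rates in their Table 1 average about $0.053$. Our proof gives the limit $1-k/(B+1)$ for any rank $k\in\{1,\dots,B\}$, so $B=199$ and $k=190$ would yield exactly $0.05$.

## 4 Conclusion

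The validity of the private Hotelling test follows from textbook limit theorems and two elementary observations. Each eigenvector draw is nearly optimal on average, and the rank of the statistic among its bootstrap copies is asymptotically uniform. Unlike the bound of Amin et al., our argument states no rate for the covariance error, but the theorem requires none. Since the constants in (2.1) play no role, the proof also covers any other fixed division of the privacy budget into positive parts.

## A Proofs and technical details

Weak convergence is written $\overset{d}{\to}$ and convergence in probability $\overset{\mathbb P}{\to}$. A term $o_{\mathbb P}(1)$ tends to zero in probability. Section A.1 uses Proposition A.1, which is proved independently in Section A.2.

### A.1 Proof of Theorems 3.3 and 3.4

Put $\delta:=\mu_X-\mu_Y$ and extend (3.1) to $b=0$ by
$$
D_0:=\sqrt N\,(\bar X^{DP}-\bar Y^{DP}-\delta),\qquad T_0:=D_0^T[\hat\Sigma^{DP}]^{-1}D_0 .
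$$
Under $H_0$ we have $T_0=t^{DP}$.

*The joint limit.* Since $\sqrt N a_j\to0$, the Laplace terms in $D_0,\dots,D_B$ are $o_{\mathbb P}(1)$. The central limit theorem for the two independent samples gives
$$
D_0=\sqrt{\tfrac{n_2}{n}}\,\sqrt{n_1}(\bar X-\mu_X)-\sqrt{\tfrac{n_1}{n}}\,\sqrt{n_2}(\bar Y-\mu_Y)+o_{\mathbb P}(1)\overset{d}{\to}\mathcal N(0,\Sigma).
$$
Given the data and the private summaries, the vectors $\sqrt N(\bar X_b^*-\bar Y_b^*)$ are i.i.d. $\mathcal N(0,\Gamma)$, where $\Gamma:=(n_2\hat\Sigma_X^{DP}+n_1\hat\Sigma_Y^{DP})/n$. We may thus write them as $\Gamma^{1/2}G_b$, with $G_1,\dots,G_B$ i.i.d. standard normal and independent of the data and all privacy noise.

By Proposition A.1, both $\Gamma$ and $\hat\Sigma^{DP}$ tend to $\Sigma$ in probability. Hence $D_b=\Sigma^{1/2}G_b+o_{\mathbb P}(1)$ for $b\ge1$. As $D_0$ is independent of $(G_1,\dots,G_B)$, Slutsky's lemma yields, under either hypothesis,
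$$
(T_0,\dots,T_B)\overset{d}{\to}(U_0,\dots,U_B),\qquad U_0,\dots,U_B\ \text{i.i.d. }\chi^2_d. \tag{A.1}
$$

*Level.* Under $H_0$, the first coordinate of (A.1) gives the level in Theorem 3.3. The bootstrap test rejects exactly when
$$
\#\{b\ge1:T_b<T_0\}\ge k .
$$
This count is a continuous function of $(T_0,\dots,T_B)$ away from ties, and the $U_b$ are almost surely distinct. It therefore converges in law to $\#\{b\ge1:U_b<U_0\}$, which by symmetry is uniform on $\{0,\dots,B\}$. The rejection probability tends to $(B+1-k)/(B+1)$, which is (3.2). This number tends to $\alpha$ as $B\to\infty$.

*Consistency.* Under $H_1$,
$$
t^{DP}/N\overset{\mathbb P}{\to}\delta^T\Sigma^{-1}\delta>0 .
$$
On the other hand, $q_{1-\alpha}/N\to0$, and $0\le q^*_{1-\alpha}/N\le\max_bT_b/N\overset{\mathbb P}{\to}0$ by (A.1). Both tests thus reject with probability tending to one. ∎

### A.2 Consistency of the private covariance

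**Proposition A.1.** *For each $K>0$, we have $\mathbb E\|ED(S)-S\|_F\to0$ as $\tau\to\infty$ and $s\to0$, uniformly over positive semi-definite $S$ with $\|S\|_{op}\le K$. Consequently $\hat\Sigma_X^{DP}\overset{\mathbb P}{\to}\Sigma$ and $\hat\Sigma_Y^{DP}\overset{\mathbb P}{\to}\Sigma$.*

*Proof.* Let $M:=\sum_i\lambda_iv_iv_i^T$ and $g_i(u):=\lambda_i-u^TSu$. The $v_i$ are orthonormal, so $\|M\|_F^2=\sum_i\lambda_i^2=\|S\|_F^2$, and
$$
\|ED(S)-M\|_F\le\sum_{i=1}^d|L_i|,\qquad \|M-S\|_F^2=2\sum_{i=1}^d\lambda_i\,g_i(v_i). \tag{A.2}
$$

Fix $i$ and condition on $v_1,\dots,v_{i-1}$, writing $\mathbb E_i$ for the conditional expectation. The space $V_i$ has dimension $d-i+1$, so it shares a unit vector $w$ with the span of $i$ leading eigenvectors of $S$. Then $w^TSw\ge\lambda_i$, and every unit vector $u$ satisfies
$$
g_i(u)\le(w-u)^TS(w+u)\le2K\|u-w\|_2 .
$$
The $\sigma_i$-density of $v_i$ is $e^{-\tau g_i}/\int e^{-\tau g_i}\,d\sigma_i$. Jensen's inequality therefore gives
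$$
\mathbb E_i\,g_i(v_i)\le\frac1\tau\log\mathbb E_i\,e^{\tau g_i(v_i)}
=-\frac1\tau\log\int e^{-\tau g_i}\,d\sigma_i
\le-\log\big\|e^{-2K\|\cdot-w\|_2}\big\|_{L^\tau(\sigma_i)}=:\rho_i(\tau).
$$
By rotation invariance, $\rho_i(\tau)\ge0$ depends only on $\tau$, $K$ and the dimension $d-i+1$. The function inside the norm is continuous with maximum $1$, and $\sigma_i$ has full support on its sphere (a two-point set when $i=d$). Its $L^\tau$-norm thus tends to $1$, that is, $\rho_i(\tau)\to0$ as $\tau\to\infty$.

Since $0\le\lambda_i\le K$ and $\mathbb E|L_i|=s$, taking expectations in (A.2) yields
$$
\mathbb E\|ED(S)-S\|_F\le ds+\Big(2K\sum_{i=1}^d\rho_i(\tau)\Big)^{1/2}\longrightarrow0 ,
$$
uniformly in $S$.

Finally, $\|\hat\Sigma_X\|_{op}\le\operatorname{tr}\hat\Sigma_X\le8dm^2$ for every sample. Applying the bound conditionally on the data shows that $\mathbb E\|\hat\Sigma_X^{DP}-\hat\Sigma_X\|_F\to0$, and $\hat\Sigma_X\overset{\mathbb P}{\to}\Sigma$ by the law of large numbers. The same argument applies to the second sample. ∎

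## B Algorithms

This Appendix relates Definition 2.1 to Algorithms 4 and 5 of DKD. It is not needed for the proofs.

Their mechanism works with $C=\nu S/(dm^2)$ and divides the budget $\varepsilon/4$ into $d+1$ parts of size $\eta=\varepsilon/(4(d+1))$. It adds $Lap(0,2/\eta)$ noise to the eigenvalues of $C$. It draws each direction, orthogonally to the previous ones, with density proportional to $\exp(\eta\,u^TCu/4)$. Expressed in terms of $S$, this is (2.1). For $d=1$ they leave the budget undivided, which only changes a constant.

The printed pseudo-code passes the input matrix to the sampler where the rescaled and compressed matrix is meant. It also omits to multiply the output by $dm^2$. We read both as misprints. Without that factor the theorem would already fail for $d=1$ and $m\ne1$, since under $H_0$ the statistic would tend to $m^2\chi_1^2$ and its bootstrap copies to $\chi_1^2$.

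Definition 2.1 is the mechanism of Amin et al. (2019) on the original scale, which is the one that DKD analyze in their proof. As in that proof, the directions are taken to be exact draws from the stated densities, which is the purpose of the rejection sampler in their Algorithm 5.
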